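# Forgetting curves and permanent disagreement in the all-or-nothing public goods game on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents on a finite connected network play the all-or-nothing public goods game and learn how far to trust each other from a weighted average of their observations. With exponentially decaying weights they are known to reach consensus, and Meylahn asked which other learning rules do so. We answer this for all fixed nonincreasing weights $w_n$ with $w_2>0$, when rewards are Pareto with index $1/m$ and $m>2$. The original simulations use $m=4$.

Let $H_n=\sum_k\min(k,n)w_k$. Beliefs converge to consensus almost surely on every network if and only if $H_n$ is bounded. They almost surely spend almost all of the time near consensus, on every network, if and only if $\liminf H_n/\log n=0$. Under each remaining rule there are networks on which disagreement is permanent.

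We also identify these networks for slow learners, for every $m>0$. On a network with at least three agents that is not $m$-regular, disagreement survives the limit of long time followed by slow learning exactly when two conditions hold: $\liminf H_n/\log n>0$, and $m$ lies strictly between the minimum degree and the Perron eigenvalue of an explicit neighborhood-overlap matrix.

## 1 Introduction

Whether people come to trust each other depends on what they remember. Some joint projects succeed only when every participant does their part, so each participant must judge from experience whether the others will. The all-or-nothing public goods game is a simple model of such a project.

Meylahn [1] placed this game on a network of agents who learn by exponential moving average. He showed that they eventually all contribute or all defect. His simulations also show long periods with trust in the sparse parts of the network and distrust in the dense parts. In this paper we ask when that kind of disagreement lasts forever.

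We first review work on long memory in general, and then work on learning in this game.

### 1.1 Literature: General

Measured forgetting is often described better by a power of time than by an exponential [4]. For a learner with such a memory, time acts as a one-dimensional lattice with long-range couplings.

Berbee [5] proves loss of memory for chains of infinite order by a renewal argument, and our argument in §3.2 is of that type. In the other direction, couplings $n^{-s}$ with $1<s\le2$ can sustain order in the Ising model [6, 7], in percolation [8], and in oriented percolation [8, 9]. See [10] for short proofs of several of these results, and [11] for percolation under weighted isoperimetric conditions.

The comparison of $H_n$ with $\log n$ is the energy–entropy balance of this literature, and we do not claim it as new. Likewise, Perron eigenvalues are classical persistence thresholds for deterministic epidemics [12].

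### 1.2 Literature: All-or-nothing, and learning

The convergence result of [1] extends one for pairwise games in a fully mixed population [2]. Both concern exponential moving average only. The closest result on lasting disagreement is due to Arigapudi, Heller and Schreiber [3]. They show that heterogeneous sample sizes can stabilize miscoordination, also in minimum-effort games. Their dynamics are deterministic, so chance cannot carry the population to consensus as it does in [1].

### 1.3 Research gap and contributions

Two questions posed in [1] are which learning rules lead to a pure steady state on connected networks, and which networks support mixed states. We study both for averages with an arbitrary fixed, nonincreasing forgetting curve, and for the family of Pareto rewards that contains the one simulated in [1].

Theorem 1 classifies the rules when $m>2$. It needs neither regularity of the curve nor a separation of time scales. In particular, finitely many agents who share one adaptive rule can disagree forever.

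Theorem 2 gives the exact joint condition on the rule and the network for slow learners, except on $m$-regular networks. Its positive part holds for each fixed, sufficiently slow rule over an infinite horizon.

The percolation results above do not give these statements directly. Here two competing actions must both persist, each agent forgets on its own random clock, and the network threshold leaves no room to lose a constant factor. Our main tool is a drift estimate that meets these requirements (Lemma 2).

## 2 The model

The game is that of [1]. Only the learning rule is more general.

### 2.1 Base game

Each player privately sees an independent reward $\lambda$ and then contributes or defects. Defection pays $1$. Contribution pays $\lambda$ if all players contribute, and $0$ otherwise. We take
$$F(x):=\mathbb P(1/\lambda\le x)=x^{1/m},\qquad 0\le x\le1,$$
with $m>0$.

### 2.2 Population model

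A *network* is a connected graph $G$ with $N\ge3$ vertices, degrees $d_v$ and minimum degree $\delta$. In each round $t\ge1$ a focal vertex $v$ is drawn uniformly and independently. Its closed neighborhood $N[v]$ plays the game. The *observation* of a player is the fraction of its $d_v$ co-players who contributed. We write $\mathcal F_t$ for the history through round $t$.

### 2.3 Agent belief

A *rule* is a sequence $w_1\ge w_2\ge\dots\ge0$ with sum $1$ and $w_2>0$. Fix initial beliefs $x_i(0)\in(0,1)$. The *record* $(\sigma_{i,1},\sigma_{i,2},\dots)$ of agent $i$ lists its observations, most recent first, followed by infinitely many copies of $x_i(0)$. Its belief is
$$x_i=\sum_{n\ge1}w_n\sigma_{i,n}.$$
We write $\mathbf x(t)$ for the beliefs after round $t$. Exponential moving average is the rule $w_n=\alpha(1-\alpha)^{n-1}$.

Put
$$W_n=\sum_{k\ge n}w_k,\qquad H_n=\sum_{k\le n}W_k=\sum_k\min(k,n)w_k .$$
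We call the memory

- *short* if $H_n$ is bounded;
- *long* if $\liminf H_n/\log n>0$;
- *intermediate* otherwise.

Weights of order $n^{-s}$ give short memory for $s>2$ and long memory for $1<s\le2$. Weights of order $1/(n^2\log n)$ give intermediate memory.

### 2.4 Agent actions

Agents maximize their expected payoff in the current round. With focal vertex $v$, player $i$ contributes if $\lambda_i x_i^{d_v}\ge1$. Given the past and $v$, the players therefore contribute independently, with probabilities $x_i^{d_v/m}$.

## 3 Public goods on networks

Let $\mathcal C_\epsilon=[0,\epsilon]^N\cup[1-\epsilon,1]^N$ be the two corners. The fraction of time spent in them is
$$A_T(\epsilon)=\tfrac1T\,\#\{0\le t<T:\mathbf x(t)\in\mathcal C_\epsilon\}.$$
We distinguish three outcomes.

- *Consensus:* eventually only one action is played, so $\mathbf x(t)$ tends to $\mathbf 0$ or $\mathbf 1$.
- *Consensus in frequency:* $A_T(\epsilon)\to1$ for every $\epsilon>0$.
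- *Permanent disagreement with constant $C$:* $\limsup_T A_T(\epsilon)\le C\epsilon$ for every $\epsilon>0$.

### 3.1 Main theoretical results

A *core* is a clique $K$ such that at most $25|K|$ vertices lie in $K$ or are adjacent to it.

**Theorem 1 (Classification of rules).**

*(a) If the memory is short, then consensus occurs almost surely on every network.*

*(b) If the memory is intermediate, then consensus in frequency occurs almost surely on every network. If also $\delta\le m$, then almost surely both actions are played infinitely often and $\mathbf x(t)$ tends to neither $\mathbf 0$ nor $\mathbf 1$.*

*(c) If the memory is long, there is $k_0=k_0(w,m)$ with the following property. Suppose that $\delta<m/2$ and that the network has a core $K$ with $|K|\ge k_0$ and $\sum_{j\in K}(1-x_j(0))\ge1$. Then permanent disagreement occurs almost surely, with a nonrandom constant.*

For $m>2$, part (c) applies to a large clique with one pendant vertex. Hence, for $m>2$, a rule guarantees consensus on all networks exactly when its memory is short. It guarantees consensus in frequency exactly when its memory is not long. Under the uniform initial beliefs of [1], the condition on initial beliefs in (c) fails with probability $1/|K|!$.

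Cores are present in the geometric networks of [1], where points are joined at distance less than $r_g$. Divide the plane into half-open squares of side $r_g/\sqrt2$. The points in a square form a clique whose neighbors lie in the surrounding $5\times5$ block. The fullest square is therefore a core, and it has at least $k_0$ points if the maximum degree is at least $25k_0$.

To treat general networks, define the matrix
$$Q_{ij}=\frac{|N[i]\cap N[j]|}{d_i+1}\quad(i\ne j),\qquad Q_{ii}=0 .$$
It is nonnegative and irreducible. Let $\rho(G)$ be its Perron eigenvalue. For an integer $B\ge1$, the rule $w$ *slowed by $B$* is $w^{(B)}_n=w_{\lceil n/B\rceil}/B$.

**Theorem 2 (Classification of networks).** *Fix $m>0$, a rule $w$, a network that is not $m$-regular, and the initial beliefs. Let the agents use $w^{(B)}$.*

*(a) Suppose that $w$ has long memory and*
$$\delta<m<\rho(G).$$
*Then there are $B_0$ and $C$ such that, for every $B\ge B_0$, permanent disagreement with constant $C$ occurs almost surely.*

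*(b) In all other cases, for every $\epsilon>0$ and all sufficiently large $B$, almost surely $\liminf_T A_T(\epsilon)\ge1-\epsilon$.*

The two inequalities say that trust can recover in some small group and that distrust can reproduce somewhere in the network. Since $(d_i+1)Q_{ij}$ is symmetric, the Rayleigh quotient of the constant vector gives
$$\rho(G)\ge\frac{\sum_v d_v(d_v+1)}{\sum_v(d_v+1)}.$$
On an irregular network this exceeds the mean degree. For $m=4$, the network condition in (a) thus holds whenever the minimum degree is at most $3$ and the mean degree is at least $4$. On a regular network $\rho(G)=\delta$, so it never holds.

The proofs use the martingale strong law: martingale differences $Z_t$ with $\sum\mathbb EZ_t^2/t^2<\infty$ satisfy $\sum_{t\le T}Z_t=o(T)$ almost surely. We call the following consequence *sampling*. A bounded quantity that is determined before each round has, almost surely, the same upper time average over all rounds as over the rounds whose focal vertex lies in a given nonempty set.

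### 3.2 Short and intermediate memory

**Lemma 1 (Long runs of contribution are possible).** *There are $c_1,c_2>0$ such that, whenever someone contributes in round $t$,*
$$\mathbb P(\text{no defection in rounds }t+2N+1,\dots,t+2N+n\mid\mathcal F_t)\ge c_1e^{-c_2H_n}\qquad\text{for all }n .$$

*Proof.* We first spread trust by the two-round device of [1]. Some agent $u_1$ has latest observation at least $1/N$. Order the vertices as $u_1,\dots,u_N$ so that each one after the first is adjacent to an earlier one. Require the next focal vertices to be $u_1,u_1,u_2,u_2,\dots,u_N,u_N$. Require $u_k$ to contribute in the first of its two rounds, and all players to contribute in the second.

Whenever we require an agent to contribute, one of its two latest observations is at least $1/N$, so its belief is at least $w_2/N$. The requirements therefore hold with probability at least some constant $c_1>0$. Afterwards every agent has latest observation $1$.

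An agent whose latest $k\ge1$ observations equal $1$ has belief at least $1-W_{k+1}\ge w_1$. It contributes with probability at least
$$(1-W_{k+1})^{N/m}\ge\exp\bigl(-NW_{k+1}/(mw_1)\bigr).$$
Condition on the next $n$ focal vertices and multiply these bounds. Each agent plays at most $n$ times, so we may take $c_2=N^2/(mw_1)$. ∎

*Proof of Theorem 1(a).* Let $E$ be the event that there are finitely many defections. By Lemma 1, $\mathbb P(E\mid\mathcal F_t)$ is bounded below by a positive constant after every contribution. By Lévy's zero–one law, $E$ holds almost surely on the event of infinitely many contributions. So eventually only one action is played. Every agent plays infinitely often, and hence the beliefs converge. ∎

*Proof of Theorem 1(b).* Let $s_1$ be the first round with a contribution. Let $e_k$ be the first round after $s_k+2N$ with a defection, and let $s_{k+1}$ be the first round from $e_k$ onward with a contribution.

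If all these times are finite, Lemma 1 and the strong law give
$$\liminf_k s_k/k\ge c_1ne^{-c_2H_n}\qquad\text{for every }n .$$
The right side is unbounded in $n$, because $\liminf H_n/\log n=0$. So in all cases only $o(T)$ of the $s_k$ are at most $T$. After we remove the $o(T)$ rounds in the intervals $[s_k,s_k+2N]$, the first $T$ rounds form $o(T)$ stretches, in each of which only one action is played.

Choose $n$ with $W_{n+1}\le\epsilon$. If only one action was played in the last $L$ rounds, and every agent was focal at least $n$ times in them, then $\mathbf x(t)\in\mathcal C_\epsilon$. For fixed $L$, the first condition holds for all but $o(T)$ values of $t<T$. By the ergodic theorem, the second has a limiting frequency, which tends to $1$ as $L\to\infty$. Thus $A_T(\epsilon)\to1$.

After $t$ rounds each initial belief still has weight at least $W_{t+1}$. So for some $c>0$, a defection in round $t+1$ has conditional probability at least $cW_{t+1}$, and a contribution has conditional probability at least $cW_{t+1}^{\delta/m}$. If $\delta\le m$, both series diverge. By the conditional Borel–Cantelli lemma, both actions then recur. After a contribution some belief is at least $w_1/N$, and after a defection some belief is at most $1-w_1/N$. This rules out both limits. ∎

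The last paragraph also gives a selection result. If the memory is short but $\sum_nW_n^{\delta/m}=\infty$, the consensus is almost surely on contribution.

### 3.3 Long memory sustains an action

Every rule is a mixture of simple moving averages, by Khinchin's representation. Let the *window* $R$ have law $\mathsf P(R=r)=r(w_r-w_{r+1})$. Then
$$w_n=\mathsf E\bigl[\mathbf 1\{R\ge n\}/R\bigr],\qquad \mathsf E\min(R,n)\ge H_n .$$
The symbols $\mathsf P$ and $\mathsf E$ refer to the window only, and never to the randomness of play.

We state the main estimate abstractly, so that it applies to either action. Take any positive integer-valued window $R$ and finitely many records, with weights $\pi_i>0$ that sum to $1$. Each record is initially constant, with a value in $[\epsilon_0,1]$. In each round some of the records receive a new first entry in $[0,1]$, in a way adapted to a filtration $(\mathcal F_t)$. The *value* of record $i$ is $\mathsf E[R^{-1}\sum_{n\le R}\sigma_{i,n}]$. We use three $\pi$-weighted sums:

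- $y_t$ is the sum of all values after round $t$;
- $X_{t+1}$ is the sum of the new entries in round $t+1$;
- $D_{t+1}$ is the sum of the values, just before round $t+1$, of the records updated in that round.

Thus $X$ is what is learned and $D$ is what is forgotten. We have $0\le X_{t+1}\le1$ and $0\le D_{t+1}\le y_t\le1$.

**Lemma 2 (Persistence).** *Let $c,p,\epsilon_0\in(0,1]$ and $M\ge1$. Suppose that*
$$R\ge B\quad\text{and}\quad\mathsf E\min(R/B,u)\ge c\log(1+u)\ \text{ for all }u\ge0. \tag{1}$$
*Suppose also that one of the following holds:*

*(i) $\mathbb E[X_{t+1}\mid\mathcal F_t]\ge\min(p,\kappa y_t)$ for all $t$;*

*(ii) $\mathsf P(R\le MB)\ge1-p/17$, and $\mathbb E[X_{t+1}\mid\mathcal F_t]\ge\min\bigl(p,\ \mathbb E[D_{t+1}\mid\mathcal F_t]+py_t\bigr)$ for all $t$.*

*If $B\ge B_0$, and in case (i) also $\kappa\ge\kappa_0$, then almost surely*
$$\limsup_T\frac1T\sum_{t<T}\frac1{y_t}\le C .$$
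*The constants $B_0,\kappa_0,C$ depend only on $c,p,\epsilon_0$ and, in case (ii), on $M$.*

*Proof.* By (1) the window is unbounded, so $y_t>0$. In Steps 1–3 we consider one round and drop the time index.

**Step 1: single windows.** For $r\ge1$ put
$$a_r=\sum_i\frac{\pi_i}{r}\sum_{n\le r}\sigma_{i,n},\qquad P_r=\sum_i\frac{\pi_i}{r}\sum_{n\le r}(r+1-n)\sigma_{i,n}.$$
Let $D_r$ be the part of $a_r$ that comes from the records updated in this round. Then $\mathsf Ea_R=y$ and $\mathsf ED_R=D$. The round changes $P_r$ to $P_r-D_r+X$. Moreover,
$$ra_r^2/2\le P_r\le ra_r. \tag{2}$$
For the lower bound, move the mass of each record to the oldest positions in the window, and then apply Jensen's inequality over $i$.

If $r\ge1/\eta$ and $P_r-D_r<\eta r$, then (2) gives $a_r^2/2<2\eta$. Hence, for $r\ge1/\eta$,
$$P_r-D_r<\eta r\quad\Longrightarrow\quad D_r\le2\sqrt\eta. \tag{3}$$

**Step 2: the shortfall over all windows.** Let $0<\eta\le\epsilon_0/4$, $\Theta\ge4/(c\eta)$ and $B\ge1/\eta$. For $u\ge0$ define
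$$h(u)=\frac\Theta B\,\mathsf E(\eta R-P_R-u)_+,\qquad \tilde h(u)=\frac\Theta B\,\mathsf E(\eta R-P_R+D_R-u)_+ .$$
After $t$ rounds, the initial entries give $P_r\ge\epsilon_0(r-t)^2/(2r)\ge\eta r$ for $r\ge4t$. The same bound holds for $P_r-D_r$ with $t+1$ in place of $t$. So both functions are finite and have compact support, and $h\equiv0$ at time $0$.

Let $k$ be either function. By (2) and Markov's inequality, for almost every $u$,
$$-k'(u)\ge\frac\Theta B\Bigl(\mathsf P(\eta R/2>u)-\mathsf P(a_R>\eta/2)\Bigr)\ge\frac\Theta B\Bigl(\mathsf P(\eta R/2>u)-\frac{2y}\eta\Bigr).$$
Integrating and using (1), we get
$$k(0)-k(\eta Bv/2)\ge2\log(1+v)-\Theta\qquad(0\le v\le1/y). \tag{4}$$
Since $h\ge0$, the choice $v=1/y$ gives
$$e^{h(0)}\ge e^{-\Theta}y^{-2}. \tag{5}$$

Next, $0\le\tilde h(u)-h(u)\le\frac\Theta B\,\mathsf E\bigl[D_R\mathbf 1\{\eta R-P_R+D_R>u\}\bigr]$. By (3),
$$\tilde h-h\le\min\bigl(\Theta y/B,\ 2\sqrt\eta\,|\tilde h'|\bigr). \tag{6}$$
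With $\kappa_1=(\Theta+1)e^\Theta$, it follows that
$$\int_0^\infty(\tilde h-h)\,e^{\tilde h-\tilde h(0)}\,du\le\min(2\sqrt\eta,\ \kappa_1y). \tag{7}$$
The first bound in (7) comes from integrating the second bound in (6). For the other, split the integral at $u_0=\eta B/(2y)$. Below $u_0$, (4) and the first bound in (6) give at most $\Theta e^\Theta y$. Above $u_0$, the second bound in (6) gives at most $e^{\tilde h(u_0)-\tilde h(0)}$, which is at most $e^\Theta y^2$ by (4).

**Step 3: the drift.** In case (i) put $b=0$ and $g=\tilde g=0$.

In case (ii) we add a term that pools the windows of moderate length. Let $\hat a,\hat P,\hat D$ be the $\mathsf E$-averages of $a_R,P_R,D_R$ conditional on $R\le MB$. Then
$$\hat D\le D+py/16,\qquad B\hat a^2/2\le\hat P\le MB\hat a\le2MBy. \tag{8}$$
Put $b=p/200$ and $\hat\eta=\min(\epsilon_0/2,p^2/64)$, take $B\ge1/\hat\eta$, and define
$$g(u)=b(\hat\eta B-\hat P-u)_+,\qquad\tilde g(u)=b(\hat\eta B-\hat P+\hat D-u)_+ .$$
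At time $0$ we have $\hat P\ge\epsilon_0B/2$, so $g\equiv0$.

In both cases let $f=h+g$, $\tilde f=\tilde h+\tilde g$ and
$$\Phi=\int_0^\infty(e^{f(u)}-1)\,du .$$
Then $\Phi\ge0$, $\Phi_0=0$, and each $\Phi_t$ is bounded. Put $\omega=e^{\Theta/B+b}$, and take $B$ so large that $\omega^2\le1+p/16$. The functions $f$ and $\tilde f$ are nonincreasing and $(\log\omega)$-Lipschitz, and $0\le\tilde f-f\le\log\omega$.

The round replaces $f$ by $\tilde f(\cdot+X)$. Therefore
$$\Delta\Phi=\int_0^\infty(e^{\tilde f}-e^f)\,du-\int_0^X(e^{\tilde f}-1)\,du\le1+e^{f(0)}\Bigl(\omega J-\frac X\omega\Bigr), \tag{9}$$
where $J=\int_0^\infty(\tilde f-f)e^{\tilde f-\tilde f(0)}\,du$. We now choose the remaining constants so that
$$\omega^2\,\mathbb E[J\mid\mathcal F_t]\le\mathbb E[X\mid\mathcal F_t]-py/2. \tag{10}$$

*Case (i).* Choose $\eta$ with $2\sqrt\eta\le p/4$, then $\Theta$, and take $\kappa\ge4\kappa_1$. By (7), $\omega^2J\le\frac12\min(p,\kappa y)$. Since $\min(p,\kappa y)\ge py$, this proves (10).

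*Case (ii).* We have $J\le J_g+J_h$, where
$$J_g=\int_0^\infty(\tilde g-g)e^{\tilde g-\tilde g(0)}\,du,\qquad J_h=\int_0^\infty(\tilde h-h)e^{\tilde h-\tilde h(0)}e^{\tilde g-\tilde g(0)}\,du .$$
Since $\tilde g-g\le\hat D|\tilde g'|$, we have $J_g\le\hat D$. If $\tilde g\not\equiv0$, then $\hat D\le2\sqrt{\hat\eta}\le p/4$, by (8) and the argument for (3). Hence
$$J_g\le\min(D+py/16,\ p/4).$$

Put $y_*=\hat\eta/(4M)$. Choose $\eta$ with $2\sqrt\eta\le py_*/16$, and then $\Theta$. If $y\ge y_*$, then (7) gives $J_h\le py/16$. If $y<y_*$, then $\hat P\le\hat\eta B/2$ by (8), and so
$$e^{\tilde g(u)-\tilde g(0)}\le e^{-bu}+e^{-b\hat\eta B/2}.$$
Now (6) and (7) give, for large $B$,
$$J_h\le\Bigl(\frac{\Theta}{bB}+\kappa_1e^{-b\hat\eta B/2}\Bigr)y\le\frac{py}{16}.$$
In either situation $J\le\min(D+py/8,\ 5p/16)$. Using $D\le y$, we obtain $\omega^2J\le\min(D+py/2,\ p/2)$. Together with (ii), this proves (10).

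From (9) and (10),
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le1-\frac p4\,y_te^{f_t(0)}. \tag{11}$$

**Step 4: time averages.** The choices of $\eta$ and $\hat\eta$ did not depend on $\Theta$ or $b$, and $e^{6b}<1+p/16$. So, after increasing $B_0$ and $\kappa_0$, Steps 2 and 3 also apply with $(3\Theta,3b)$ in place of $(\Theta,b)$. That is, (11) also holds for the potential built from $3f$. Summing its expectation gives
$$\sum_{t<T}\mathbb E\bigl[y_te^{3f_t(0)}\bigr]\le4T/p .$$
By (5), $y_te^{f_t(0)}\ge e^{-\Theta}/y_t\ge e^{-\Theta}$. Hence $\sum_{t<T}\mathbb Ee^{2f_t(0)}=O(T)$.

Since $J$ is bounded, the identity in (9) shows that $|\Delta\Phi|$ is at most a constant times $e^{f(0)}$. The strong law therefore applies to the martingale part of $\Phi$. By (11) and (5), almost surely
$$0\le\Phi_T\le T-\frac p4e^{-\Theta}\sum_{t<T}\frac1{y_t}+o(T).$$
This proves the lemma with $C=4e^\Theta/p$. ∎

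### 3.4 Networks with a core and a small group

Theorem 1(c) concerns a fixed rule, which need not be slow. We obtain (1) by keeping only the long windows and grouping the rounds into blocks.

**Lemma 3 (Persistence under a fixed rule).** *Let $w$ have long memory. There are a constant $\Lambda$ and arbitrarily large numbers $\ell$ with the following property. Let $\xi_t\in\{0,1\}$ be adapted, put $\xi_t=1$ for $t\le0$, and let $z_t=\sum_nw_n\xi_{t+1-n}$. If*
$$\mathbb P(\xi_{t+1}=1\mid\mathcal F_t)\ge\Lambda\min(\ell z_t,1/\ell)\qquad(t\ge0), \tag{12}$$
*then almost surely $\limsup_T\frac1T\sum_{t<T}1/z_t\le C(w,\ell)$.*

*Proof.* Fix $c\in(0,1]$ below $\liminf H_n/\log n$, and put $S(u)=\mathsf E\min(R,u)$. The continuous function $S(u)-c\log u$ tends to infinity, so it attains a minimum on each half-line $[u_1,\infty)$ with $u_1\ge1$. There are thus arbitrarily large $u_*$ with
$$S(u)-S(u_*)\ge c\log(u/u_*)\qquad(u\ge u_*).$$
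Taking the right derivative at $u_*$ gives $s:=\mathsf P(R>u_*)\ge c/u_*$. Put $\ell=c/s$. Then $\ell\le u_*$, and $\ell\to\infty$ as $u_*\to\infty$.

Write $\mathsf E^*$ for expectation conditional on $R>u_*$. We claim that
$$\mathsf E^*\min(R,u)\ge\ell\log(1+u/\ell)\qquad(u\ge0). \tag{13}$$
For $u\le u_*$ the left side is $u$, so this is clear. For $u\ge u_*$ the left side is
$$u_*+\frac{S(u)-S(u_*)}s\ge\ell\log(1+u_*/\ell)+\ell\log(u/u_*)\ge\ell\log(1+u/\ell).$$

Let the integer $B$ and the number $\kappa$ be large enough for Lemma 2(i) with parameters $(c,p,\epsilon_0)=(1,\frac12,1)$. These are absolute constants. By (13), the window $R'=\lceil BR/\ell\rceil$ satisfies (1) under $\mathsf E^*$, with constant $1$.

Take $\ell\ge3B$ and $L=\lfloor\ell/(3B)\rfloor\ge\ell/(6B)$. Whenever $R>u_*$ we have $(R'+1)L\le R$. Let $\xi'_k$ be the maximum of $\xi$ over the block $((k-1)L,kL]$. Let $y_k$ be the value of the record $(\xi'_k,\xi'_{k-1},\dots)$ for the window $R'$.

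For $kL\le t<(k+1)L$, the last $R$ rounds contain the last $R'$ complete blocks. Since $R'/R\ge1/\ell$,
$$z_t\ge sy_k/\ell=cy_k/\ell^2. \tag{14}$$
By (12), each round of block $k+1$ produces a $1$ with conditional probability at least $\Lambda cy_k/\ell$. With $\Lambda=12B\kappa/c$ we get
$$\mathbb P(\xi'_{k+1}=1\mid\mathcal F_{kL})\ge1-e^{-2\kappa y_k}\ge\min(\tfrac12,\kappa y_k).$$
Lemma 2(i) and (14) finish the proof. ∎

*Proof of Theorem 1(c).* We treat the two corners in turn.

**Trust persists.** Let $v$ have degree $\delta$, and put $\gamma=\delta/m<1/2$. Let $\xi_t=1$ if $v$ is focal in round $t$ and someone contributes. In such a round the observations of the players sum to the number of contributors, which is at least $1$.

After round $t$, an observation from round $t+1-n$ is at position at most $n$ in its record. It therefore has weight at least $w_n$. Including the initial belief of $v$, we find
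$$\sum_{j\in N[v]}x_j(t)\ge x_v(0)z_t .$$
Consequently $\mathbb P(\xi_{t+1}=1\mid\mathcal F_t)\ge N^{-1}(x_v(0)z_t/N)^\gamma$. On the other hand,
$$\min(\ell z,1/\ell)\le(\ell z)^\gamma\ell^{-(1-\gamma)}=\ell^{2\gamma-1}z^\gamma .$$
So (12) holds for large $\ell$. If $\mathbf x(t)\in[0,\epsilon]^N$, then $z_t\le N\epsilon/x_v(0)$. By Lemma 3, such times have upper frequency at most a constant times $\epsilon$.

**Distrust persists.** Put $k=|K|\ge2$. Count only the rounds whose focal vertex lies in $K$ or is adjacent to it. Members of $K$ play in no other rounds. Let $\xi_t=1$ if, in the $t$-th counted round, the focal vertex lies in $K$ and some member of $K$ defects.

In such a round, at least $k-1$ members each see a defecting fraction of at least $1/(25k)$. The argument above and the assumption on initial beliefs give
$$\sum_{j\in K}(1-x_j)\ge z_t/50 .$$
The next counted round has its focal vertex in $K$ with probability at least $1/25$. So $\xi_{t+1}=1$ has conditional probability at least
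$$\frac1{25}\Bigl(1-\prod_{j\in K}x_j^{(k-1)/m}\Bigr)\ge\frac1{50}\min\Bigl(1,\frac{(k-1)z_t}{50m}\Bigr).$$
Choose an $\ell\ge50\Lambda$ from Lemma 3, and then $k_0\ge1+2500m\Lambda\ell$. Now (12) holds. If $\mathbf x\in[1-\epsilon,1]^N$, then $z_t\le50k\epsilon$. Lemma 3 bounds the upper frequency of this event, just before the counted rounds, by a constant times $\epsilon$. Sampling transfers the bound to all rounds. ∎

### 3.5 General networks and slow learning

For distinct $i,j\in N[v]$ put $q_{ivj}=1/((d_i+1)d_v)$, and put $q_{ivj}=0$ otherwise. Then
$$\sum_{v,j}q_{ivj}=1,\qquad\sum_vq_{ivj}d_v=Q_{ij},\qquad(d_i+1)q_{ivj}=(d_j+1)q_{jvi}. \tag{15}$$
Agent $i$ plays in a given round with probability $(d_i+1)/N$. Given that it plays, its expected observation is
$$O_i(\mathbf x)=\sum_{v,j}q_{ivj}\,x_j^{d_v/m}.$$
Let $\pi$ be the positive vector with $Q\pi=\rho\pi$ and $\sum_i\pi_i=1$, where $\rho=\rho(G)$.

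*Proof of Theorem 2(a).* If $R$ is the window of $w$, then $BR$ is the window of $w^{(B)}$. The function $\mathsf E\min(R,u)$ equals $u$ on $[0,1]$ and grows at least logarithmically. So (1) holds for $BR$ with a constant $c$ that does not depend on $B$. For any $p$, the constant $M$ in (ii) can also be chosen independently of $B$. Take $\epsilon_0=\min_i\min(x_i(0),1-x_i(0))$.

It remains to verify the inequality for $X$ in (ii), for each action, with $p$ depending only on $G$ and $m$. All expectations below are conditional on the past.

**Trust persists.** Take $v$ of degree $\delta$, and give equal weights to the records of $N[v]$. Counting only the rounds with focal vertex $v$ gives $\mathbb EX\ge N^{-2}y^{\delta/m}$, while $\mathbb ED\le y$. Since $\delta<m$, the required inequality holds for small $p$.

**Distrust persists.** Use the complemented records $1-\sigma_{i,n}$ of all agents, with the Perron weights $\pi_i$. Their values are $z_i=1-x_i$, and
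$$\mathbb ED=\frac1N\sum_i\pi_i(d_i+1)z_i\ge\frac yN,\qquad\mathbb EX=\frac1N\sum_i\pi_i(d_i+1)\bigl(1-O_i(\mathbf x)\bigr).$$
As $y\to0$ we have $1-O_i(\mathbf x)=(Qz)_i/m+O(y^2)$. By (15), $\sum_i\pi_i(d_i+1)Q_{ij}=\rho\,\pi_j(d_j+1)$. Thus
$$\mathbb EX=\frac\rho m\,\mathbb ED+O(y^2).$$
Since $\rho>m$, there are $p,y_1>0$ with $\mathbb EX\ge\mathbb ED+py$ for $y\le y_1$. On the compact set where $y\ge y_1$, the continuous function $\mathbb EX$ is positive. So it is at least $p$ there, after we decrease $p$.

Lemma 2(ii) applies to both families, with constants that do not depend on $B$. If $\mathbf x(t)\in\mathcal C_\epsilon$, then $y_t\le\epsilon$ for one of the two. This proves the claim. ∎

For the converse we need a deterministic inequality.

**Lemma 4 (A concave quantity increases).** *Suppose that $G$ is not $m$-regular and that $m\le\delta$ or $m\ge\rho$. There are continuous concave functions $\varphi_i$ on $[0,1]$ such that*
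$$\Gamma(\mathbf x)=\sum_i(d_i+1)\bigl(\varphi_i(O_i(\mathbf x))-\varphi_i(x_i)\bigr)$$
*is nonnegative and vanishes only at $\mathbf 0$ and $\mathbf 1$.*

*Proof.* If $m\le\delta$, take $\varphi_i(x)=-x^2$. If $m\ge\rho$, take $\varphi_i(x)=x^{\pi_i}$. We claim that
$$\sum_i(d_i+1)\varphi_i(O_i(\mathbf x))\ \ge\ \sum_j(d_j+1)\sum_{v,i}q_{jvi}\,\varphi_i\bigl(x_j^{d_v/m}\bigr)\ \ge\ \sum_j(d_j+1)\varphi_j(x_j).$$
The first inequality follows from Jensen's inequality and (15). For $m\le\delta$, the second holds because $x_j^{d_v/m}\le x_j$. For $m\ge\rho$, the inequality of arithmetic and geometric means gives
$$\sum_{v,i}q_{jvi}\,x_j^{\pi_id_v/m}\ge x_j^{(Q\pi)_j/m}=x_j^{\rho\pi_j/m}\ge x_j^{\pi_j}.$$

Suppose that $\Gamma(\mathbf x)=0$. By strict concavity, for each $i$ the numbers $x_j^{d_v/m}$ with $q_{ivj}>0$ all coincide. Since $N\ge3$, both ends of any edge lie in a closed neighborhood together with a third vertex $i$. Hence $\mathbf x$ is constant, say equal to $x$.

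Suppose that $0<x<1$. For adjacent $i$ and $j$, comparing $v=i$ with $v=j$ gives $d_i=d_j$. So $G$ is $d$-regular with $d\ne m$, and $O_i=x^{d/m}\ne x$ for all $i$. The $\varphi_i$ are strictly monotone in a common direction, so $\Gamma(\mathbf x)\ne0$. This is a contradiction. ∎

*Proof of Theorem 2(b).* For the slowed rule we have $H^{(B)}_{nB}\le BH_n$. So if the memory of $w$ is not long, neither is that of $w^{(B)}$, and Theorem 1(a) or (b) applies. We may therefore assume the hypotheses of Lemma 4.

Fix an agent $i$. Let $o(r)$ be its $r$-th observation, and let $\bar o(r)$ be $O_i$ evaluated just before that game. The differences $o(r)-\bar o(r)$ are martingale differences bounded by $1$. Set them to $0$ for $r\le0$, and let $\Delta_r$ be the average of the $B$ differences ending at $r$.

Given the past before these $B$ games, $|\Delta_r|$ has mean at most $B^{-1/2}$. The strong law, applied along each residue class modulo $B$, gives
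$$\limsup_n\frac1n\sum_{r\le n}|\Delta_r|\le B^{-1/2}\quad\text{almost surely.}$$

Let $x^{(r)}$ be the belief of $i$ after $r$ games. Let $\bar x^{(r)}$ be the same average formed from $\bar o$ instead of $o$. Then $x^{(r)}-\bar x^{(r)}=\sum_kw_k\Delta_{r-(k-1)B}$, and so
$$\limsup_n\frac1n\sum_{r\le n}\bigl|x^{(r)}-\bar x^{(r)}\bigr|\le B^{-1/2}. \tag{16}$$
Apply Jensen's inequality to each average $\bar x^{(r)}$ and sum over $r$. The boundary terms are $O(H^{(B)}_n)=o(n)$, so
$$\sum_{r\le n}\varphi_i(\bar x^{(r)})\ge\sum_{r\le n}\varphi_i(\bar o(r))-o(n). \tag{17}$$

By (16), (17) and the uniform continuity of $\varphi_i$, the upper average of $\varphi_i(\bar o(r))-\varphi_i(x^{(r-1)})$ is at most a nonrandom number $e(B)\ge0$, with $e(B)\to0$ as $B\to\infty$. We can use the same $e(B)$ for all agents. By sampling, this also bounds the upper average of $\varphi_i(O_i(\mathbf x(t)))-\varphi_i(x_i(t))$ over all rounds. Summing over $i$ gives
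$$\limsup_T\frac1T\sum_{t<T}\Gamma(\mathbf x(t))\le N^2e(B).$$

By Lemma 4, $\Gamma$ is nonnegative, and outside $\mathcal C_\epsilon$ it is bounded below by a positive constant that does not depend on $B$. For large $B$, the upper frequency of the rounds outside $\mathcal C_\epsilon$ is therefore at most $\epsilon$. ∎

## 4 Conclusion

### 4.1 Summary and discussion

For Pareto rewards with $m>2$, fixed nonincreasing forgetting curves fall into three classes. Short memory always brings consensus. Intermediate memory brings consensus for almost all of the time, although relapses may never stop. Long memory, which includes weights of order $1/n^2$, allows permanent disagreement in a finite population.

For slow learners with long memory, on networks that are not $m$-regular, the condition for disagreement is $\delta<m<\rho(G)$. This gives a precise form to the observation in [1] that mixed states go together with a sparse region and a dense region.

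Memory can also help. If $w_n$ has order $n^{-s}$ with $2<s\le1+m/\delta$, then by §3.2 the whole network almost surely ends up contributing, however dense the rest of it is.

### 4.2 Future work

Three cases are not settled here. For $m\le2$ and a fixed long-memory rule, Theorem 1(c) supplies no network with permanent disagreement. For long memory, Theorem 2(b) gives consensus only in the limit $B\to\infty$. On $m$-regular networks the expected observation is linear in the beliefs, as in the urn of Hammond and Sheffield [13], and we expect a different memory threshold there.

It would also be interesting to treat weights that are not monotone, and rules that learn from payoffs alone.

## References

1. B. V. Meylahn. Multi-agent reinforcement learning in the all-or-nothing public goods game on networks. arXiv:2412.20116, 2024.
2. B. V. Meylahn, A. V. den Boer and M. Mandjes. Interpersonal trust: Asymptotic analysis of a stochastic coordination game with multi-agent learning. *Chaos* 34, 2024.
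3. S. Arigapudi, Y. Heller and A. Schreiber. Heterogeneous noise and stable miscoordination. arXiv:2305.10301, 2023.
4. J. T. Wixted and E. B. Ebbesen. On the form of forgetting. *Psychological Science* 2, 1991.
5. H. Berbee. Chains with infinite connections: Uniqueness and Markov representation. *Probab. Theory Related Fields* 76, 1987.
6. F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Comm. Math. Phys.* 12, 1969.
7. J. Fröhlich and T. Spencer. The phase transition in the one-dimensional Ising model with $1/r^2$ interaction energy. *Comm. Math. Phys.* 84, 1982.
8. C. M. Newman and L. S. Schulman. One dimensional $1/|j-i|^s$ percolation models: The existence of a transition for $s\le2$. *Comm. Math. Phys.* 104, 1986.
9. D. H. U. Marchetti, V. Sidoravicius and M. E. Vares. Oriented percolation in one-dimensional $1/|x-y|^2$ percolation models. *J. Stat. Phys.* 139, 2010.
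10. H. Duminil-Copin, C. Garban and V. Tassion. Long-range models in 1D revisited. arXiv:2011.04642, 2020.
11. I. Hartarsky, F. Severo and A. Teixeira. Weighted isoperimetry implies percolation. arXiv:2609.07768, 2026.
12. A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. *Math. Biosci.* 28, 1976.
13. A. Hammond and S. Sheffield. Power law Pólya's urn and fractional Brownian motion. *Probab. Theory Related Fields* 157, 2013.

## Appendix A: Intuitive explanation of the potential

The quantity $P_r$ is the influence that past observations have yet to exert through the window $r$. The function $h(u)$ measures how far these reserves would remain below their targets $\eta r$ after $u$ more units of input. A new observation shifts $h$ to the left, which removes the largest part of the integral $\Phi$.

Forgetting raises $\Phi$. When an action is rare, most windows are below target, and long memory then makes $e^{h(u)-h(0)}$ decay at least quadratically over the range in (4). The cost of forgetting is therefore proportional to the current belief in the action, and sufficiently strong reinforcement pays for it. The extra term $g$ brings this cost down to about $D$, which is why the threshold $\rho(G)$ comes out exactly.
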